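# Rationalizing Deterministic Heuristics by Limited Memory: Biases vs Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some departures from Bayes' rule are the best use of a limited memory, and others are errors. We separate the two for deterministic stopping rules in the discounted Wald problem with two states of nature. An analyst observes a rule on a finite set of test signals. She knows their likelihood ratios, but not their frequencies, the other signals in the environment, or the payoffs. The rule is the unique constrained optimal behaviour in some environment if and only if it is finite-state and satisfies a cyclical monotonicity condition. Equivalently, it adds the true log likelihood-ratios and rounds to a finite grid after each signal. The main step shows that every grid, however uneven, is globally optimal among stochastic automata of its size, for a sufficiently patient decision-maker in a suitable environment where the test signals are rare. Applications cover cancellation rules, run rules and non-additive weighing of evidence.

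JEL classification: D81, D83.

Key words: Bounded memory, heuristics, revealed preference, cyclical monotonicity, qualitative probability.

## 1 Introduction

A common defence of a heuristic is that it suits the environment in which it evolved, given the cognitive limits of its user. The defence is hard to assess, because an observer rarely knows either the environment or the limits. If every heuristic is optimal somewhere, the defence is empty. If not, we would like to know which heuristics it excludes.

Chatterjee and Hu (2021), henceforth CH, provide a setting in which to ask this question. Their decision-maker solves Wald's (1947) sequential sampling problem with a finite automaton. One of their stated aims is to tell constrained optimal biases apart from mistakes. They start from particular environments and derive particular biases. For example, it can be optimal to cancel pros against cons at a slightly wrong rate, as in Benjamin Franklin's balance sheet.

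We ask the inverse question: *given a heuristic, is there any environment and any memory size for which it is optimal?* An analyst presents sequences of test signals to a subject and records when the subject stops and what she chooses. The analyst knows the likelihood ratio of each test signal. The subject's rule is adapted to a wider environment, which may contain other signals and whose frequencies the analyst does not know. We answer the question for all deterministic rules, with optimality measured against all stochastic automata of a given size.

### Main results

Behaviour reveals confidence. One history leaves the subject more confident in the high state than another if some common continuation leads to a higher choice after the first. Now take a list of such comparisons, each between two histories extended by at most one signal. Suppose the same histories appear on the winning and losing sides, in a different order. Our condition is that the added signals on the winning side have the greater total log likelihood-ratio.

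Theorem 3.1 shows that a finite-state rule is the unique constrained optimal behaviour in some environment exactly when this condition holds. It also identifies all memory sizes and discount factors for which such an environment exists. The rules that pass are those that update correctly and then round the posterior to a finite grid. If the inequality is strictly reversed for some list, the rule is strictly suboptimal in every environment and at every memory size.

The harder direction is Theorem 4.1. Any grid with $K$ points gives the unique optimal $K$-state automaton for a sufficiently patient decision-maker, once $2K+1$ suitable signals are added and the test signals are made rare. The same automaton remains optimal in all nearby environments. Thus the rule stickiness that CH find for cancellation rules occurs for every rounding rule.

The test has explicit consequences. Franklin's weights on a long balance sheet are rationalizable exactly when they come from the true weights by a common rescaling, shift and rounding. Ignoring strong contrary evidence while counting weak favourable evidence can be optimal. Stopping at the first run of three identical signals cannot be rationalized under any likelihood ratios. Finally, an optimal rule can be free of order effects and still weigh evidence in a way that no additive weights represent.

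### Method and related literature

The study of optimal finite memory in hypothesis testing goes back to Hellman and Cover (1970). The closest results are the necessary conditions of Wilson (2014) and CH (Theorem 3.1), which rest on the modified multi-self consistency of Piccione and Rubinstein (1997). They attach a belief and an interval of posteriors to each state of an optimal automaton, and the idea that optimal memory rounds is theirs. Our necessity argument turns these conditions on unobserved states into conditions on choices, and handles ties and equivalent states. To our knowledge, no converse was known. CH prove global optimality of deterministic rules near environments in which the rule is exactly Bayesian. Our converse includes rules that are not the unique Bayesian optimum in any environment.

Jakobsen (2025) axiomatizes updating followed by rounding to a representative belief, on general finite state spaces; see also Mullainathan (2002). We observe only stopping decisions, and ask which rounding procedures solve a dynamic problem with a memory constraint. Shmaya and Yariv (2016) show that Bayesian updating can lose its testable content when subjects' conjectures about an experiment are unrestricted. Here, signals that are i.i.d. given a binary state preserve substantial content.

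The passage from cycle inequalities to a numerical scale is standard (Afriat, 1967; Rochet, 1987), and Caplin and Dean (2015) use a cycle condition to characterize costly information acquisition. Our version for unknown likelihood ratios is a cancellation condition in the tradition of Kraft, Pratt and Seidenberg (1959) and Scott (1964). The new ingredient is the construction that turns any such scale into a global optimum. It uses one family of rare signals to fix the beliefs and another to fix the thresholds between them.

## 2 The model

The decision problem is that of CH. The state of nature is $\theta\in\{H,L\}$, with prior $\pi_0\in(0,1)$ on $H$. Action $a^\theta$ pays $u^\theta>0$ in state $\theta$ and zero otherwise. At each date the decision-maker (DM) either takes an action or continues, a choice denoted by $c$. If she continues, she sees a signal from a finite set $X$. Signals are i.i.d. given $\theta$, with probabilities $\mu^\theta_x$. The *strength* of $x$ is $r_x=\ln(\mu_x^H/\mu_x^L)$. Payoffs are discounted by $\delta\in(0,1)$ per signal. We call $(X,\mu,\pi_0,u^H,u^L)$ the *environment*.

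An *automaton* has a set $Q$ of $K$ updating states, in which it continues, and two absorbing action states, $q_H$ and $q_L$. After signal $x$ it moves from $q\in Q$ to state $s$ with probability $\tau(q,x;s)$. It starts in $s$ with probability $\tau(o;s)$. Allowing a random start does not change the optimal payoff. States may go unused, so smaller automata are included. An automaton is *optimal* if it maximizes the expected discounted payoff for the given $K$. One exists by compactness.

The analyst has a nonempty finite set $Y$ of *test signals*, with known finite strengths $(r_y)_{y\in Y}$. An environment is *admissible* if $Y\subseteq X$ and each test signal has positive probability and the given strength. The analyst observes a *rule*
$$f:Y^*\to\{a^L,c,a^H\},$$
where $Y^*$ is the set of finite histories of test signals. We assume $f(\emptyset)=c$, and that an action, once taken, is recorded at all longer histories. An automaton *implements* $f$ if, when fed any $\mathbf u\in Y^*$, it makes the choice $f(\mathbf u)$ with probability one.

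**Definition 2.1.** The rule $f$ is *rationalizable at $(\delta,K)$* if there is an admissible environment in which every optimal automaton with $K$ updating states implements $f$. It is *rationalizable* if this holds for some $(\delta,K)$.

Requiring all optimal automata to agree excludes explanations based on indifference. Proposition 3.1 below shows that this matters only in boundary cases.

A history is *live* if $f$ continues at it. Two histories $\mathbf u,\mathbf v$ are in the same *class* if $f(\mathbf{uz})=f(\mathbf{vz})$ for all $\mathbf z\in Y^*$, as in Nerode (1958). Let $K(f)$ be the number of classes of live histories. The rule is *finite-state* if $K(f)<\infty$.

## 3 Revealed confidence and rounding

Order the choices by $a^L<c<a^H$, and write
$$\mathbf u\succ\mathbf v\quad\text{if}\quad f(\mathbf{uz})>f(\mathbf{vz})\text{ for some }\mathbf z\in Y^*.$$
We call $\mathbf z$ a *witness*. Let $Y_0=Y\cup\{\emptyset\}$, with $r_\emptyset=0$.

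**Definition 3.1.** A *cycle* of length $n\ge1$ is a list of comparisons
$$\mathbf u_ix_i\succ\mathbf v_iy_i,\qquad i=1,\dots,n,$$
where the $\mathbf u_i$ are live, $(\mathbf v_1,\dots,\mathbf v_n)$ is a permutation of $(\mathbf u_1,\dots,\mathbf u_n)$, and $x_i,y_i\in Y_0$. Its *surplus* is $\sum_i(r_{x_i}-r_{y_i})$.

Positive surplus includes several familiar requirements. Cycles of length one say that a signal never moves confidence in the wrong direction, and never moves it further up than a more favourable signal would. Cycles of length two say, among other things, that the ranking of two histories does not depend on the witness. Only single signals enter the surplus, so the effects of longer sequences need not be ranked as a Bayesian would rank them.

**Definition 3.2.** A *grid* consists of numbers
$$t_0<\rho_1<t_1<\dots<\rho_K<t_K$$
and a starting index $k\in\{1,\dots,K\}$, such that no $\rho_i+r_y$ with $y\in Y$ equals a threshold $t_j$. Its *width* is $t_K-t_0$. Its automaton starts in state $k$. From state $i$, a signal $x$ leads to
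$$q_L\ \text{ if }\rho_i+r_x<t_0,\qquad j\ \text{ if }t_{j-1}<\rho_i+r_x<t_j,\qquad q_H\ \text{ if }\rho_i+r_x>t_K.$$
A rule generated by a grid is a *rounding rule*.

**Theorem 3.1.** *The following are equivalent:*

*(a) $f$ is rationalizable;*

*(b) $f$ is finite-state and every cycle has positive surplus;*

*(c) $f$ is a rounding rule.*

*Moreover, $f$ is rationalizable at $(\delta,K)$ if and only if $K\ge K(f)$ and $f$ is generated by a grid of width less than*
$$D(\delta)=2\ln\frac{\delta}{1-\delta}.$$

Behaviour therefore reveals a lower bound on memory and a lower bound on patience, and nothing else about either. Condition (b) is easy to check from an automaton for $f$. The relation $\succ$ is found by a search over pairs of states, and the cycle condition is a shortest-path problem. A violating cycle involves only finitely many observations.

The next result drops the requirement that all optimal automata agree.

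**Proposition 3.1.** *If some cycle has negative surplus, then no automaton implementing $f$ is optimal, in any admissible environment and for any $(\delta,K)$.*

When the analyst does not know the strengths, the test becomes purely ordinal.

**Corollary 3.1.** *A finite-state rule is rationalizable for some strengths $(r_y)_{y\in Y}$ if and only if it has no cycle in which $(y_1,\dots,y_n)$ is a permutation of $(x_1,\dots,x_n)$.*

## 4 Optimal grids and rule stickiness

One might expect optimality to impose some regularity on a grid, such as cells of similar size or representative beliefs near the centres of their cells. It imposes none.

**Theorem 4.1.** *Take any grid with $K$ points and any $\delta$ with $t_K-t_0<D(\delta)$. There is an admissible environment, with $2K+1$ signals outside $Y$ and all signal probabilities positive, that has the following properties.*

1. *The optimal automaton with $K$ updating states is unique up to the names of its states. It is deterministic, and its start and its transitions on $Y$ are those of the grid.*
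2. *The same automaton is uniquely optimal after any sufficiently small change in the probabilities, prior, payoffs and discount factor.*

The construction begins with a problem that needs one updating state. In each period either nothing is learned or a decisive signal arrives. Its arrival rate is chosen so that a Bayesian would wait exactly when her log odds lie between $t_0$ and $t_K$.

We then add two families of rare signals. A *writer* moves the prior to one of the points $\rho_i$. A *reader* takes the DM across a stopping boundary exactly when her belief lies on a given side of $t_j$. Writers create the beliefs that are worth storing, and readers make the differences between them relevant to decisions.

The difficulty is that every signal can play both roles. A reader that arrives first could create an unwanted belief, so we aim each reader at a boundary that it crosses from the prior. A writer that arrives second could create an unwanted threshold, so we make writers much rarer than readers. The test signals are rarer still.

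Comparison with the Bayesian payoff then forces any optimal automaton to spend its $K$ states on the $K$ intended beliefs. This step controls all stochastic automata, including those far from the grid. Multi-self consistency then determines every transition exactly.

## 5 Balance sheets and qualitative probabilities

### 5.1 Cancellation rules

A *balance sheet* assigns an integer weight $N_y$ to each signal and keeps a running total, starting in $\{1,\dots,K\}$. It takes $a^H$ when the total exceeds $K$ and $a^L$ when the total falls below $1$. CH study its optimality when the weights are nearly proportional to the strengths. The next result gives the exact distortion that some environment can justify.

**Proposition 5.1.** *Suppose the weights take both signs and have greatest common divisor one, and $K\ge6\max_y|N_y|$. The balance sheet is rationalizable if and only if there are $\xi>0$ and $\omega\in[0,1)$ such that*
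$$N_y=\lfloor r_y/\xi+\omega\rfloor\quad\text{for all }y\in Y.\tag{1}$$
*For two signals with $r_h>0>r_\ell$ and weights $M_h>0>-M_\ell$, this is equivalent to*
$$\frac{M_h-1}{M_\ell+1}<\frac{r_h}{|r_\ell|}<\frac{M_h+1}{M_\ell-1},\tag{2}$$
*where the upper bound is infinite if $M_\ell=1$.*

Formula (1) is a divisor method of the kind used to apportion seats (Balinski and Young, 1982), applied here to signed quantities. The range in (2) does not shrink as the sheet grows longer. One-for-one cancellation is rationalizable for any two opposing signals. Letting one pro cancel two cons is rationalizable exactly when the pro is more than half as strong as a con.

Balance sheets also show that short cycles are not a sufficient test.

**Corollary 5.1.** *For every $n$ there are two signal strengths and a finite-state rule that is not rationalizable, although all its cycles of length at most $n$ have positive surplus.*

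### 5.2 Order effects and non-additive evidence

Let $Y=\{h,\ell\}$. A *step-back rule* has states $1,\dots,K$ and starts at $1$. Signal $h$ moves it up one state, and from $K$ to $a^H$. Signal $\ell$ moves it from $i$ to $\lambda(i)$, where $\lambda$ is nondecreasing, $0\le\lambda(i)\le i$, and $0$ stands for $a^L$. A *run rule* takes $a^H$ after $n_h$ consecutive $h$'s or $a^L$ after $n_\ell$ consecutive $\ell$'s, whichever comes first.

**Proposition 5.2.**

1. *Given $r_\ell<0$, every step-back rule is rationalizable for all sufficiently small $r_h>0$.*
2. *A run rule with $n_h,n_\ell\ge3$ is not rationalizable for any strengths. If $r_h+r_\ell\ne0$, no optimal automaton implements it in any admissible environment.*

Step-back rules include restarting the count after every contrary signal. They also include a strong confirmation bias: with $\lambda(i)=0$ for low $i$ and $\lambda(i)=i$ for high $i$, contrary evidence is decisive if it comes early and ignored if it comes late. By contrast, restarting in both directions fails the test. This is so even though run rules attain the best error exponent among deterministic machines in certain limiting regimes (Berg, Ordentlich and Shayevitz, 2020).

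In CH's cancellation rules, the DM acts as a Bayesian would under approximate probabilities. One might conjecture that order effects are the only obstacle to such an interpretation. The following example, adapted from the magic-square games of Taylor and Zwicker (1995), shows otherwise.

**Proposition 5.3.** *There is a rationalizable rule on sixteen signals whose choice depends only on the number of times each signal has occurred, and which has the following property. Under any assignment of strengths, some history at which it continues has a Bayesian posterior at least as high as some history at which it first takes $a^H$.*

## 6 Concluding remarks

For deterministic behaviour in an unknown two-state environment, the hypothesis of optimal limited memory says exactly that the DM adds correctly and then rounds. It restricts the width of her grid, given her patience, but not its shape.

Two limits of the analysis should be kept in view. First, the sufficiency proof uses untested signals and makes the test signals rare. If the analyst knows that $X=Y$, our conditions remain necessary, but we do not claim that they are sufficient. Second, competing automata may randomize, but the observed rule may not. We leave open which patterns of random behaviour, such as the information stickiness of CH, can be rationalized.

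## Appendix: Proofs

We begin with three lemmas. The proof of Theorem 3.1 also uses Theorem 4.1, whose proof relies only on Lemma A.1.

Fix an environment and an automaton. A *source* $e$ is either the start $o$ or a pair $(q,x)\in Q\times X$. All vectors below have two coordinates, indexed by $\theta$. Define the discounted masses of sources and states by
$$m_o=(\pi_0,1-\pi_0),\qquad m^\theta_{q,x}=\delta\mu_x^\theta g_q^\theta,\qquad g_s=\sum_e\tau(e;s)m_e.\tag{3}$$
Define continuation values by $V_{q_H}=(u^H,0)$, $V_{q_L}=(0,u^L)$ and
$$V_q^\theta=\delta\sum_x\mu_x^\theta\sum_s\tau(q,x;s)V_s^\theta.\tag{4}$$
Since $\delta<1$, both systems have unique solutions, continuous in all parameters. The payoff is
$$U=\sum_s\tau(o;s)\,m_o\cdot V_s=g_{q_H}\cdot V_{q_H}+g_{q_L}\cdot V_{q_L}.$$

The *belief* of a nonzero vector $m\ge0$ is $\ln(m^H/m^L)\in[-\infty,\infty]$. Write $b(e)$ and $b(q)$ for the beliefs of $m_e$ and $g_q$. Thus $b(q,x)=b(q)+r_x$ when these are finite. A source $e$ *feeds* $s$ if $m_e\ne0$ and $\tau(e;s)>0$.

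The first lemma is modified multi-self consistency. We include a short proof by the performance difference identity (see Kakade and Langford, 2002).

**Lemma A.1.** *In an optimal automaton, if $e$ feeds $s$, then $m_e\cdot V_s\ge m_e\cdot V_{s'}$ for every state $s'$.*

*Proof.* Let $\tau'$ be another automaton, with masses $m',g'$ and payoff $U'$. By (3) and (4),
$$\sum_{e,s}\tau'(e;s)\,m'_e\cdot V_s=U'+\sum_{q\in Q}g'_q\cdot V_q,\qquad \sum_{e,s}\tau(e;s)\,m'_e\cdot V_s=U+\sum_{q\in Q}g'_q\cdot V_q.$$
If $\tau'$ moves probability $\eta$ from $s$ to $s'$ at $e$, subtraction gives $U'-U=\eta\,m'_e\cdot(V_{s'}-V_s)$. Divide by $\eta$ and let $\eta\to0$. □

Suppose now that an automaton $M$ implements $f$. Call a state *tested* if $M$ reaches it with positive probability on some $\mathbf u\in Y^*$. From such a state, $M$ responds to each $\mathbf z\in Y^*$ with $f(\mathbf{uz})$ with probability one. Hence each tested state corresponds to a single class, and $\succ$ is defined on tested states. The *tested sources* are $o$ and the pairs $(q,y)$ with $q$ tested and $y\in Y$. Every tested state is fed by a tested source.

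**Lemma A.2.** *Let $M$ be optimal in an admissible environment and implement $f$. Let $s\succ s'$ be tested states, fed by $e$ and $e'$ respectively. Then $b(e)\ge b(e')$. The inequality is strict if every optimal automaton implements $f$ and at least one of $e,e'$ is tested.*

*Proof.* Let $\mathcal M$ be the set of optimal automata that have the same values $V$ as $M$ and give positive probability to every transition that $M$ uses. Tested states and $\succ$ always refer to $M$. We prove the following for all members of $\mathcal M$ together, by induction on the length of the shortest witness for $s\succ s'$:

> $(*)$ If $e$ feeds $s$ and $e'$ feeds $s'$, then $b(e)\ge b(e')$, with equality if $V_s=V_{s'}$.

Let $\varphi(b)=(\pi,1-\pi)\cdot(V_s-V_{s'})$, where $\pi$ is the probability with log odds $b$. This function is affine in $\pi$. By Lemma A.1, it is nonnegative at the belief of each source feeding $s$, and nonpositive at that of each source feeding $s'$.

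If the witness is empty, then $s=q_H$ or $s'=q_L$. In either case $V_s\neq V_{s'}$ and $\varphi$ is strictly increasing, which gives $(*)$.

Otherwise $s$ and $s'$ are updating states. Let $y$ be the first signal of the witness, and let $\hat s,\hat s'$ be successors of $s,s'$ on $y$ in $M$. Then $\hat s\succ\hat s'$ with a shorter witness. Applying the induction hypothesis to $(s,y)$ and $(s',y)$ gives $b(s)\ge b(s')$ in every member of $\mathcal M$.

*Case 1: $V_s\ne V_{s'}$.* If $\varphi$ is strictly increasing, $(*)$ follows as before. Otherwise $\varphi$ is nonincreasing. By (3), $\varphi(b(s))$ is an average, with positive weights, of its values at the sources feeding $s$. The same holds for $s'$. Hence
$$0\le\varphi(b(s))\le\varphi(b(s'))\le0,$$
and $\varphi$ vanishes at all these sources. Since it has at most one zero, their beliefs coincide.

*Case 2: $V_s=V_{s'}$.* We first show that $b(s)=b(s')$ in every member of $\mathcal M$. By (4) and Lemma A.1,
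$$\sum_{x,j}\tau(s,x;j)\,m_{s',x}\cdot V_j=g_{s'}\cdot V_s=g_{s'}\cdot V_{s'}=\sum_x\max_j\,m_{s',x}\cdot V_j.$$
So $\hat s$ is a best destination for $(s',y)$ as well as for $(s,y)$. By symmetry, so is $\hat s'$. If $b(s)\ne b(s')$, then $V_{\hat s}-V_{\hat s'}$ is orthogonal to two independent vectors and is zero. The equality clause of the induction hypothesis then gives $b(s)=b(s')$, a contradiction.

Now take any member of $\mathcal M$, and write $g_s=\alpha(g_s+g_{s'})$ with $\alpha\in(0,1)$. Give both states the outgoing transitions $\alpha\tau(s,\cdot\,;\cdot)+(1-\alpha)\tau(s',\cdot\,;\cdot)$. The old masses and values still solve (3) and (4), so the new automaton is in $\mathcal M$. Every source that fed $s$ or $s'$ still does.

Suppose one such source $e$, say feeding $s$, has $b(e)\ne b(s)$. At $e$, move a small probability from $s$ to $s'$. If $e$ is $(s,x)$ or $(s',x)$, make this change at both. Values and payoff are unchanged, so the result is in $\mathcal M$. The two states still have identical outgoing transitions, so $g_s+g_{s'}$ and the masses of all other states are unchanged. Therefore $g_s$ loses, and $g_{s'}$ gains, a nonzero vector with belief $b(e)$. Their beliefs move in opposite directions, contradicting $b(s)=b(s')$. This proves $(*)$.

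For strictness, suppose $b(e)=b(e')$, so that $m_{e'}=\kappa m_e$ with $\kappa>0$. If $e\ne e'$, move a small probability $\eta$ from $s$ to $s'$ at $e$, and $\eta/\kappa$ from $s'$ to $s$ at $e'$. The old masses still solve (3), so the new automaton is optimal. If $e=e'$, make no change. In either case a tested source feeds both $s$ and $s'$, and all transitions of $M$ retain positive probability. A history leading through that source, followed by a witness, then produces two different choices with positive probability. So some optimal automaton fails to implement $f$. □

A *scale* for $f$ is a real function $\rho$ on live histories such that
$$\mathbf ux\succ\mathbf vy\ \Longrightarrow\ \rho(\mathbf u)+r_x>\rho(\mathbf v)+r_y\qquad(x,y\in Y_0).\tag{5}$$
Its *range* is the set of numbers $\rho(\mathbf u)+r_x$ with $x\in Y_0$ and $\mathbf ux$ live.

**Lemma A.3.** *Let $f$ be finite-state.*

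*(i) It has a scale if and only if every cycle has positive surplus.*

*(ii) A grid generating $f$ yields a scale with range in $(t_0,t_K)$.*

*(iii) If $f$ has a scale with range in an open interval $J$, then for every $K\ge K(f)$ it is generated by a $K$-point grid with $[t_0,t_K]\subset J$.*

*Proof.* (i) Summing (5) over a cycle shows that its surplus is positive. Conversely, form a finite directed multigraph on the live classes, with an edge of length $r_x-r_y$ from the class of $\mathbf u$ to that of $\mathbf v$ whenever $\mathbf ux\succ\mathbf vy$. Its simple directed cycles have positive length. They still do after a small $\eta>0$ is subtracted from every edge. With these reduced lengths, let $\rho(\mathbf v)$ be the least length of a path, possibly empty, ending at the class of $\mathbf v$. Then $\rho(\mathbf v)\le\rho(\mathbf u)+r_x-r_y-\eta$ along each edge.

(ii) Let $\rho(\mathbf u)$ be the grid point reached after $\mathbf u$. Order the states with $q_L$ lowest and $q_H$ highest. If $\rho(\mathbf u)+r_x\le\rho(\mathbf v)+r_y$, the state after $\mathbf ux$ is weakly below the state after $\mathbf vy$. Every further signal preserves this order, so $\mathbf ux\succ\mathbf vy$ is impossible.

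(iii) Choose one history from each live class. Any two are comparable under $\succ$, so (5) lets us label them $\mathbf u_1,\dots,\mathbf u_n$ with $\rho_i=\rho(\mathbf u_i)$ strictly increasing and $\mathbf u_j\succ\mathbf u_i$ for $j>i$. Label the classes of $a^L$ and $a^H$ by $0$ and $n+1$. Put
$$S_j=\{\rho_i+r_x:\ x\in Y_0,\ \mathbf u_ix\text{ is in class }j\}.$$
By (5), these finite sets are strictly ordered by $j$. For $1\le j\le n$ we have $\rho_j\in S_j\subset J$. Choose $t_j\in J$ above $S_j$ and below $S_{j+1}$, for $j=0,\dots,n$. This grid generates $f$.

To add a point, insert $\rho_1+\eta$, with $\eta$ so small that it lies in the same cell as $\rho_1$ and has the same successors. Separate the two by a threshold that avoids the finitely many ties. The rule and the outer thresholds are unchanged. Repeat as needed. □

### Proof of Theorem 3.1 and Proposition 3.1

Lemma A.3 gives the equivalence of (b) and (c).

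Suppose an optimal automaton with $K$ updating states implements $f$. Different live classes have different tested states, so $K(f)\le K$. For each live $\mathbf u$, choose a state $q(\mathbf u)$ reached with positive probability, and put $\rho(\mathbf u)=b(q(\mathbf u))$.

For $x\in Y$, the number $\rho(\mathbf u)+r_x$ is the belief of a tested source feeding a state in the class of $\mathbf ux$. For $x=\emptyset$, it is the belief of a positive combination of all sources feeding such a state, at least one of which is tested. The beliefs of two vectors $m,m'$ are ordered by the sign of the bilinear expression $m^Hm'^L-m^Lm'^H$. Lemma A.2 therefore gives (5) with a weak inequality. Summing over a cycle proves Proposition 3.1.

If every optimal automaton implements $f$, at least one term of the bilinear expansion is strictly positive, so $\rho$ is a scale. To bound its range, take a point $b$ in it and put $z=e^bu^H/u^L$. By Lemma A.1 and (3), some updating state $q$ is at least as good at $b$ as both action states. Now $V_q^\theta\le\delta u^\theta$. Equality cannot hold for both $\theta$, since a test signal cannot lead surely to both actions. Hence
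$$\delta(z+1)>\max\{z,1\},\qquad\text{that is,}\qquad|\ln z|<\ln\frac{\delta}{1-\delta}.$$
The range lies in an open interval of length $D(\delta)$. By Lemma A.3(iii), $f$ is generated by a grid of width less than $D(\delta)$.

Conversely, suppose $f$ is generated by a grid of width less than $D(\delta)$, and let $K\ge K(f)$. By Lemma A.3(ii) and (iii), we may take the grid to have exactly $K$ points. Theorem 4.1 then rationalizes $f$ at $(\delta,K)$. Since $D(\delta)\to\infty$ as $\delta\to1$, (a) and (c) are equivalent. □

### Proof of Corollary 3.1

A cycle of the stated kind has zero surplus for all strengths. Conversely, choose one history per live class, and regard (5) as a finite system of strict homogeneous inequalities in $(\rho,r)$ with integer coefficients. By Gordan's theorem of the alternative, either it has a solution or some nonzero combination of its rows with nonnegative integer weights vanishes. A solution gives a scale, and Lemma A.3(i) and Theorem 3.1 apply. A vanishing combination is a list of comparisons in which each history and each signal occurs equally often on both sides. This is a cycle of the stated kind. □

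### Proof of Theorem 4.1

**The environment.** Translate the grid so that $t_K=T=-t_0$. Put $\nu=e^T/(1+e^T)$. The assumption on the width says that $\nu<\delta$. Choose $\gamma<1$ with $\delta\gamma>\nu$ and $R=\ln\frac{\gamma}{1-\gamma}>2T$. Then choose $p\in(0,1)$ such that
$$\delta p\gamma=A\nu,\qquad\text{where }A=1-\delta(1-p).\tag{6}$$
For small $\varepsilon>0$, define the following *rare* signals, with $\mu_x^H=e^{r_x}\mu_x^L$.

| Signal | Strength $r_x$ | $\mu^L_x$ |
|---|---|---|
| reader $d_j$, $1\le j<k$ | $T-t_j$ | $\varepsilon$ |
| reader $d_j$, $k\le j<K$ | $-T-t_j$ | $\varepsilon$ |
| writer $w_i$, $i\ne k$ | $\rho_i-\rho_k$ | $\varepsilon^2$ |
| test signal $y$ | $r_y$ | $\varepsilon^4$ |

There are three more signals. The neutral signal $x^0$ has probability $1-p$ in both states. The remaining probability, $p-O(\varepsilon)$, is divided between $x^+$ and $x^-$ in proportions $\gamma:(1-\gamma)$ under $H$ and $(1-\gamma):\gamma$ under $L$. Their strengths are $\pm R+O(\varepsilon)$.

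Shift all the $\rho_i$ by a small common constant, if necessary, so that no $\rho_i+r_x$ is a threshold for a reader or writer $x$. This changes neither the strengths nor the transitions on $Y$. Let $u^H=u^L=1$, and let the prior have log odds $\rho_k$.

Let $M^*$ be the automaton of the grid on the full signal set. It ignores $x^0$, takes $a^H$ on $x^+$, and takes $a^L$ on $x^-$. On $d_j$ it stops if its grid point is on the same side of $t_j$ as $\rho_k$, and continues otherwise.

Let $M$ be any optimal automaton. We show that $M=M^*$ for small $\varepsilon$, up to names of states. The constants in $O(\cdot)$ depend on neither $\varepsilon$ nor $M$.

**Step 1: the Bayesian benchmark.** At $\varepsilon=0$, the unconstrained value at posterior $\pi$ is $W(\pi)=\max\{\pi,1-\pi,\nu\}$. To verify this, let $C(\pi)$ be the value of seeing one more signal and then receiving $W$. On $[1-\nu,\nu]$, since $R>2T$,
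$$C=\delta[(1-p)\nu+p\gamma]=\nu.$$
The function $C$ is convex, with $C(\nu)=\nu$ and $C(1)=\delta<1$. So $C(\pi)<\pi$ for $\pi>\nu$, and symmetrically for $\pi<1-\nu$. Thus $W$ solves the Bellman equation.

Passing to $\varepsilon>0$ changes the discounted payoff of every strategy by $O(\varepsilon)$, uniformly. Hence, on any compact set of log odds that excludes $\pm T$, the Bayesian choice for small $\varepsilon$ is $a^L$ below $-T$, $c$ between $-T$ and $T$, and $a^H$ above $T$. It beats the other choices by a margin bounded away from zero.

**Step 2: $M$ rarely departs from $M^*$.** Let $\Delta(\mathbf u,a)\in[0,1]$ be a Bayesian's loss from choosing $a$ at $\mathbf u\in X^*$ and acting optimally afterwards. Telescoping the Bellman equation shows that an automaton falls short of the Bayesian payoff by
$$\sum_{\mathbf u}\delta^{|\mathbf u|}\Pr(\mathbf u)\sum_a\Pr(\text{it has not stopped earlier and chooses }a\mid\mathbf u)\,\Delta(\mathbf u,a).\tag{7}$$

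Define the *order* of a history by counting $1$ for each reader, $2$ for each writer and $4$ for each test signal. Apart from neutral signals, the histories of order at most three that $M^*$ reaches are
$$\emptyset,\quad x^\pm,\quad d_j,\quad w_i,\quad w_ix^\pm,\quad w_id_j,$$
together with $w_id_jx^\pm$ when it continues at $w_id_j$. The true log odds after $w_i$ are exactly $\rho_i$. By Step 1, $M^*$ makes the Bayesian choice at all these histories, with a uniform margin.

The probability that $n$ signals have order at least four is $O(n^4\varepsilon^4)$. So (7) is $O(\varepsilon^4)$ for $M^*$, and therefore also for $M$. All terms of (7) are nonnegative, and a fixed history of order $d$ has probability at least a constant times $\varepsilon^d$. Applying this to each prefix, we obtain, for any fixed history $\mathbf u$ of order $d\le3$ that $M^*$ reaches,
$$\Pr(M\text{ and }M^*\text{ choose differently somewhere along }\mathbf u\mid\mathbf u)=O(\varepsilon^{4-d}).\tag{8}$$

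**Step 3: identifying the states.** Let $w_k$ denote the empty history, and let $\sigma_i$ be the distribution of the state of $M$ after $w_i$. For $i<i'$, $M^*$ continues after exactly one of $w_id_i$ and $w_{i'}d_i$. By (8), the total variation distance between $\sigma_i$ and $\sigma_{i'}$ is $1-O(\varepsilon)$, so
$$\sum_s\min\{\sigma_i(s),\sigma_{i'}(s)\}=O(\varepsilon).$$
Also by (8), $\sigma_i(Q)=1-O(\varepsilon)$. Each $\sigma_i$ therefore puts mass at least $1/(2K)$ on some updating state. These $K$ states are distinct for small $\varepsilon$, so they exhaust $Q$. Name them $1,\dots,K$. The last display then gives $\sigma_i(i)=1-O(\varepsilon)$.

Three consequences follow.

(A) State $i$ responds to $x^\pm$ and to each reader with the same choice as in $M^*$, except with probability $O(\varepsilon)$. For $i=k$ the bound is $O(\varepsilon^3)$. This is (8) for $w_ix^\pm$ and $w_id_j$.

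(B) We have $1-\tau(i,x^0;i)=O(\varepsilon)$, and the bound is $O(\varepsilon^3)$ for $i=k$. Indeed, a move to an action state is a departure at $w_ix^0$. By (A), a move to $i'\ne i$ causes a departure with probability $1-O(\varepsilon)$ at $w_ix^0d_j$, where $t_j$ separates $\rho_i$ from $\rho_{i'}$. Now apply (8).

(C) The same argument at $\emptyset$ and $d_j$ gives $1-\tau(o;k)=O(\varepsilon^3)$. Hence $\tau(k,w_i;i)=1-O(\varepsilon)$ for $i\ne k$.

**Step 4: beliefs.** By (A) and (B), the probability of moving from any state to an updating state, other than by staying put on $x^0$, is $O(\varepsilon)$. For $i\ne k$, the mass entering $i$ from the start or from $k$, other than through $w_i$, is $O(\varepsilon^3)$ by (A)–(C). Put $S=\sum_{i\ne k}(g_i^H+g_i^L)$. Then (3) gives
$$Ag_k^\theta=m_o^\theta+O(\varepsilon),\qquad Ag_i^\theta=\delta\mu^\theta_{w_i}g_k^\theta+O(\varepsilon^3)+O(\varepsilon S)\quad(i\ne k).$$
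Summing the second equation over $i$ and $\theta$ yields $S=O(\varepsilon^2)$. Its leading term has exact order $\varepsilon^2$, and its errors are $O(\varepsilon^3)$. Thus all these masses are positive, and
$$b(i)=\rho_i+O(\varepsilon)\quad\text{for all }i.\tag{9}$$

**Step 5: thresholds.** By (A), (B) and (4),
$$V_i^\theta=\delta[(1-p)V_i^\theta+p\gamma]+O(\varepsilon).$$
So $V_i=(\nu,\nu)+O(\varepsilon)$ by (6). Together with (9) and Lemma A.1, this determines all stopping decisions exactly. A source goes surely to an action state if it does so in $M^*$, and otherwise goes only to updating states.

Write $v_s(b)=e^bV_s^H+V_s^L$. Equation (4) becomes
$$v_i(b)=\delta\sum_x\mu_x^L\sum_s\tau(i,x;s)\,v_s(b+r_x).$$
Subtract the equation for $j$ from that for $j+1$, with $b$ in a bounded set.

- The terms for $x^\pm$ cancel.
- The term for $x^0$ is $\delta(1-p)[v_{j+1}(b)-v_j(b)]+O(\varepsilon^2)$. This uses (B) and the fact that the values of updating states differ by $O(\varepsilon)$.
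- Writers and test signals contribute $O(\varepsilon^2)$.
- A reader other than $d_j$ contributes $O(\varepsilon^2)$, because the two states either take the same action or both continue.

It remains to consider $d_j$. Its contribution is $\delta\varepsilon$ times the following expression, up to an overall error of $O(\varepsilon^2)$:
$$e^{b+T-t_j}-\nu(e^{b+T-t_j}+1)=\nu(e^{b-t_j}-1)\qquad\text{if }j<k,$$
$$\nu(e^{b-T-t_j}+1)-1=(1-\nu)(e^{b-t_j}-1)\qquad\text{if }j\ge k.$$
Hence, with $\nu_j\in\{\nu,1-\nu\}$,
$$v_{j+1}(b)-v_j(b)=\frac{\delta\nu_j}{A}\,\varepsilon\,(e^{b-t_j}-1)+O(\varepsilon^2).\tag{10}$$

By (9), the belief of each source is bounded away from all thresholds. If it lies in $(t_{l-1},t_l)$, then (10) shows that $v_j$ at that belief strictly increases in $j$ up to $l$ and strictly decreases afterwards. So $l$ is the unique best destination. Lemma A.1 now gives $M=M^*$, with a strict preference at every source. This proves part 1.

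**Step 6: nearby environments.** Fix such an $\varepsilon$. Take any sequence of parameters converging to those constructed, and an optimal automaton for each. Any convergent subsequence of these automata has an optimal limit, which is $M^*$ after renaming states. Masses and values converge, so the finitely many strict preferences of Step 5 eventually hold along the subsequence. By Lemma A.1, its automata eventually equal $M^*$. Compactness gives part 2. □

### Proof of Proposition 5.1

Put $N_\emptyset=0$. For a given $\xi>0$, an $\omega\in[0,1)$ satisfying (1) exists exactly when
$$\max_{x\in Y_0}(N_x-r_x/\xi)<\min_{y\in Y_0}(N_y+1-r_y/\xi).$$
This is equivalent to
$$\xi(N_x-N_y-1)<r_x-r_y\quad\text{for all }x,y\in Y_0.\tag{11}$$
If it holds, choose $\omega$ strictly between the maximum and the minimum. The grid $\rho_i=(i+\omega)\xi$, $t_i=(i+1)\xi$ generates the balance sheet.

Conversely, suppose the sheet is rationalizable, and let $\bar N=\max_y|N_y|$. The assumptions on the weights imply that every integer is a sum of nonzero weights, with repetitions. Such a sum can be ordered to lead from any position in $\{1,\dots,K\}$ to any target in $\{1,\dots,K+1\}$ without stopping earlier. While both signs remain, take a positive step from positions at most $\bar N$ and a negative step otherwise. Once only one sign remains, the path moves monotonically to its target.

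Thus every position is reached. Also, a higher position is $\succ$ a lower one, since a path from the higher position to exactly $K+1$ is a witness.

For a pair $x,y\in Y_0$, put $n=N_x-N_y-1$ and $d=r_x-r_y$. Whenever $i$ and $i+n$ lie in $\{\bar N+1,\dots,5\bar N\}$, we have the comparison
$$(\text{position }i)\,x\ \succ\ (\text{position }i+n)\,y.\tag{12}$$
If $n=0$, this is a cycle, so $d>0$.

Next take one pair with $n>0$ and another with $n'<0$. We have $n+|n'|\le4\bar N$, so a block of $n+|n'|$ consecutive positions fits in the stated range. Adding $n$ to its first $|n'|$ positions and $n'$ to its last $n$ positions permutes the block. The corresponding comparisons (12) form a cycle, so $|n'|d+nd'>0$. That is, $d'/n'<d/n$.

Every lower bound on $\xi$ in (11) is therefore below every upper bound. The pair $x=y=\emptyset$ supplies the bound $\xi>0$. So (11) has a solution.

With two signals, put $\alpha=r_h/\xi-M_h$ and $\beta=|r_\ell|/\xi-M_\ell$. Then (11) says that $|\alpha|$, $|\beta|$ and $|\alpha+\beta|$ are all less than one. The first two bounds imply (2), and every ratio in (2) is attained with $\beta=-\alpha$. □

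### Proof of Corollary 5.1

Take an odd $N\ge n$, weights $(N,-2)$, strengths $(N+1,-1)$, and $K$ as in Proposition 5.1. The upper bound in (2) holds with equality, so the sheet is not rationalizable.

Any comparison $(\text{position }i)x\succ(\text{position }j)y$ satisfies
$$j-i\le N_x-N_y-1\le r_x-r_y.$$
The second inequality is tight only when $x=\emptyset$ and $y\in\{h,\ell\}$. In a cycle with nonpositive surplus, both inequalities must always be tight. Each difference $j-i$ is then $-(N+1)$ or $1$. These differences sum to zero, so the cycle has length at least $N+2$. □

### Proof of Proposition 5.2

(1) We use the construction of Scott and Suppes (1958) for semiorders. Let $\beta=|r_\ell|$, $\rho_{-1}=-\infty$ and $\rho_0=0$. Choose $\rho_1<\dots<\rho_K$, all above $\rho_0$, successively so that
$$\rho_{\lambda(i)-1}<\rho_i-\beta<\rho_{\lambda(i)}.$$
If $\lambda(i)=i$, any large $\rho_i$ will do. Otherwise we need
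$$\max\{\rho_{i-1},\,\rho_{\lambda(i)-1}+\beta\}<\rho_i<\rho_{\lambda(i)}+\beta.$$
This interval is nonempty. For $i=1$ it is $(0,\beta)$, and for $i>1$ we have $\rho_{i-1}<\rho_{\lambda(i-1)}+\beta\le\rho_{\lambda(i)}+\beta$. Set $t_i=\rho_i+r_h/2$ for $i=0,\dots,K$. For small $r_h>0$, this grid generates the rule.

(2) The histories $hh$ and $\ell\ell$ are live. The comparisons
$$(\ell\ell)\,h\succ(\emptyset)\,\emptyset,\qquad(\emptyset)\,\ell\succ(\ell\ell)\,\emptyset$$
have witnesses $h^{n_h-1}$ and $\ell^{n_\ell-2}$. They form a cycle with surplus $r_h+r_\ell$. Symmetrically,
$$(\emptyset)\,\emptyset\succ(hh)\,\ell,\qquad(hh)\,\emptyset\succ(\emptyset)\,h$$
form a cycle with surplus $-(r_h+r_\ell)$. Apply Theorem 3.1 and Proposition 3.1. □

### Proof of Proposition 5.3

Index the signals by the cells of a $4\times4$ array. Let $r_{ij}=1+\eta_{ij}$, where $|\eta_{ij}|<1/100$ and all rows and columns of $\eta$ sum to zero. Write $r(\mathbf u)$ for the total strength of a history.

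We can choose $\eta$ so that $r(\mathbf u)=4$ only when $\mathbf u$ lists a full row or a full column. Such a history must have length four. Its matrix of counts is orthogonal to all matrices with zero row and column sums only if it has the form $\alpha_i+\beta_j$. Normalize $\min_i\alpha_i=0$. All $\alpha_i,\beta_j$ are then nonnegative integers with total one, so the matrix is a row or a column. Every other count matrix excludes only a hyperplane of choices of $\eta$.

Let $f$ take $a^H$ when $r(\mathbf u)>4$ or $\mathbf u$ lists a full row, and continue otherwise. It depends only on counts and has finitely many live histories. Define $\chi(\mathbf u)=1$ if $\mathbf u$ consists of at least two signals, all distinct and in one row. Define $\chi(\mathbf u)=-1$ under the same condition for a column, and $\chi(\mathbf u)=0$ otherwise. We claim that $\rho=r+\zeta\chi$ is a scale for small $\zeta>0$.

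If $\mathbf ux\succ\mathbf vy$ with witness $\mathbf z$, then
$$r(\mathbf ux\mathbf z)\ge4\ge r(\mathbf vy\mathbf z).$$
If $r(\mathbf ux)>r(\mathbf vy)$, then (5) holds for small $\zeta$. Otherwise $\mathbf ux\mathbf z$ is a row and $\mathbf vy\mathbf z$ is a column. A row and a column share one cell, so $|\mathbf z|\le1$. Hence $\mathbf u$ and $\mathbf v$ have length at least two, $\chi(\mathbf u)=1$ and $\chi(\mathbf v)=-1$, and (5) holds again. By Lemma A.3(i) and Theorem 3.1, $f$ is rationalizable.

Under any assignment of strengths, the four rows have the same total as the four columns. So some column, at which $f$ continues, is at least as strong as some row, at which it first takes $a^H$. □
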